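\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\US}{\ensuremath{\mathsf{US}}}

\title{Sparse Matrix Multiplication Exponent 1.5 without Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $n$ machines that multiply two $n\times n$ matrices over a semiring,
with one $O(\log n)$-bit message sent and received per machine per round. Each
row and column has at most $d$ nonzero input entries and at most $d$ requested
output entries. The sparsity pattern is public, inputs and outputs are spread
evenly, and entries and partial sums fit in a message.

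Gupta, Suomela, and Vahidi (2026) proved that $O(d^{3/2})$ rounds suffice
deterministically. Their algorithm extracts dense clusters from the output and
handles the clusters and the remainder by two different methods.

We give a shorter proof of their theorem that treats all outputs alike. Cut each
row of the first matrix and each column of the second into segments of about
$\sqrt d$ consecutive nonzeros, and send each segment to the machines whose
indices occur in it. Every output is then a sum of $O(\sqrt d)$ terms, each of
which some machine can compute on its own.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a sparse matrix product is spread over many machines, moving the entries
can cost far more than multiplying them. The \emph{supported low-bandwidth
model} \cite{GHKSS22,GKSSV25} isolates this cost in the following setting:
\begin{itemize}
  \item There are $n$ machines, and each can send one word and receive one word
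  per round. A word holds a matrix entry or a partial sum.
  \item The $n\times n$ inputs $A$ and $B$ have at most $d$ nonzeros in any row
  or column, and at most $d$ entries of $X=AB$ are requested in any row or
  column.
  \item Every machine starts with $O(d)$ inputs and must end with $O(d)$ outputs.
  \item All positions are known beforehand. Only the values are unknown.
\end{itemize}
Brute force takes $O(d^2)$ rounds. After two earlier improvements
\cite{GHKSS22,GKSSV25}, Gupta, Suomela, and Vahidi \cite{GSV26} reached
$O(d^{3/2})$ rounds over any semiring.

All three papers extract dense clusters until the remainder is sparse, and then
run one algorithm on the clusters and another on the remainder. The proof in
\cite{GSV26}, to our knowledge the only earlier proof of the exponent $3/2$, also
solves three weighted load-balancing problems. It assigns middle indices to the
machines of a cluster, input entries to relay machines, and outputs to their
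holders.

In this work we prove the same theorem \textbf{with no clusters and no case
distinction}. The proof rests on one fact: if two sorted lists are each cut into
at most $s$ consecutive segments, then fewer than $2s$ pairs of segments
intersect. Every input goes directly to about $\sqrt d$ machines, and the outputs
may be assigned in any balanced way. The only balancing left is to give a busy
machine a number of helpers proportional to its load. The proof also uses
nothing about the requested positions except that there are at most $nd$ of
them.

\paragraph{Open questions for future work.}
Two questions raised in \cite{GSV26} are not addressed here: whether the
exponent can be lowered, and whether the sparsity pattern has to be known. Our
segments are determined by single rows and columns, but we rely on the public
pattern to know which segments intersect and to schedule the messages.

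\paragraph{Overview of prior work and the new proof.}
Table~\ref{tab:bounds} lists the bounds that depend only on $d$. For large $d$,
the $O(dn^{1/3})$ bound that follows from Censor-Hillel, Dory, Korhonen, and
Leitersdorf \cite{CDKL21} is better.

Several of our ingredients are known. The algorithm of \cite{GSV26} already
splits each clustered output into $\sqrt d$ partial sums, and lets machine $j$
work on middle index $j$ for the other outputs. Cutting two sorted lists into
blocks of square-root size goes back at least to Valiant's parallel merging
\cite{Val75}. For matrix products, \cite[Lemma~7]{CDKL21} overlays two
partitions of the middle indices into intervals, and
\cite[Section~2.1.4]{CDKL21} duplicates the subtasks that produce too much
output. Our Step~3 is an instance of that duplication. Helpers for busy machines
also appear in \cite[Section~5]{GHKSS22} and \cite[Section~3]{GKSSV25}. What we
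add is the way the inputs are placed: each row of $A$ and each column of $B$ is
cut once, on its own, and two intersecting segments meet at a middle index that
they share. This is what makes clustering unnecessary.

\begin{table}[ht]
  \centering
  \small
  \begin{tabular}{@{}lccl@{}}
    \toprule
    Result & Semirings & Fields & Method\\
    \midrule
    Trivial & $O(d^2)$ & $O(d^2)$ & brute force\\
    Gupta et al.\ (2022) \cite{GHKSS22} & $O(d^{1.927})$ & $O(d^{1.907})$
      & clusters of triangles, remainder\\
    Gupta et al.\ (2025) \cite{GKSSV25} & $O(d^{1.867})$ & $O(d^{1.832})$
      & clusters of triangles, remainder\\
    Gupta et al.\ (2026) \cite{GSV26} & $O(d^{1.5})$ & $O(d^{1.5})$
      & clusters of outputs, remainder\\
    \textbf{This work} & $O(d^{1.5})$ & $O(d^{1.5})$ & segments\\
    \bottomrule
  \end{tabular}
  \caption{Deterministic round complexity of uniformly $d$-sparse matrix
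  multiplication in the supported low-bandwidth model.}
  \label{tab:bounds}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{GSV26} and one standard routing lemma. We write
$[n]=\{1,\dots,n\}$.

\subsection{Model and Problem Definitions}\label{subsec:definitions}

\subparagraph{Communication.}
The machines are numbered $1,\dots,n$ and work in synchronous rounds. In one
round a machine can send one $O(\log n)$-bit message to any machine, and at most
one message may be addressed to it. Local computation and memory cost nothing.

\subparagraph{Problem.}
Masks $\bar A,\bar B\in\{0,1\}^{n\times n}$ \emph{mark} the entries of $A$ and
$B$ that may be nonzero. A third mask $\bar X$ marks the set $Q$ of positions
$(i,k)$ at which $X=AB$ is requested. For $d\in[n]$, a mask is in $\US(d)$ if no
row or column has more than $d$ marks. The entries come from an arbitrary
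semiring. As in \cite{GSV26}, entries, products, and partial sums are assumed to
fit in one message.

\subparagraph{Input and output distribution.}
Every marked input entry and every requested output has a \emph{holder}, and
each machine is the holder of $O(d)$ of them. Inputs start at their holders, and
outputs must end at theirs. In \cite{GSV26} the algorithm may pick the output
holders; we allow any such assignment.

\subparagraph{Supported setting.}
The parameters $n$ and $d$, the masks, and the holders are known to everyone. We
call an object \emph{public} if it is computed from these data by a fixed rule,
so that all machines agree on it without communication.

\subsection{Toolbox}\label{subsec:toolbox}

The next lemma is the usual scheduling by edge coloring, see
\cite[Section~3.3]{GKSSV25}.

\begin{lemma}[routing]\label{lem:routing}
Consider a list of messages whose senders and receivers are public, and whose
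contents are known to the senders. If each machine sends at most $\ell$ and
receives at most $\ell$ of them, then all can be delivered in $2\ell$ rounds.
\end{lemma}
\begin{proof}
Go through the list, and put each message in the first round in which its sender
is not yet sending and its receiver is not yet receiving. At most $2(\ell-1)$
rounds are ruled out. The resulting schedule is public.
\end{proof}

\section{Fast Multiplication with Segments}\label{sec:ub}

We now prove the theorem of \cite{GSV26}, in the setting of
Section~\ref{subsec:definitions}.

\begin{theorem}\label{thm:main}
If $\bar A,\bar B,\bar X\in\US(d)$, then the requested entries of $X=AB$ can be
computed deterministically in $O(d^{3/2})$ rounds in the supported low-bandwidth
model. The same holds if the assumption $\bar X\in\US(d)$ is weakened to
$|Q|\le nd$.
\end{theorem}

\subsection{Overview}

\paragraph{Step 1. Send each segment to its middle indices.}
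Rows of $A$ and columns of $B$ are cut into segments of about $\sqrt d$ marked
entries. Machine $j$ learns every segment in which the middle index $j$ occurs.

\paragraph{Step 2. Split each output into partial sums.}
Row $i$ of $A$ and column $k$ of $B$ have $O(\sqrt d)$ pairs of segments with a
common middle index $j$. Machine $j$ knows both segments, so it can compute
their whole contribution to $X_{ik}$.

\paragraph{Step 3. Share the work and deliver.}
The average machine now has $O(d^{3/2})$ partial sums to send. A machine with
more copies its data to helpers, which send them in its place.

\subsection{Proof of Theorem~\ref{thm:main}}

Both cases of the theorem have $|Q|\le nd$. Set
\[
  s=\lceil\sqrt d\,\rceil,\qquad L=2ds=O(d^{3/2}).
\]
All the choices below depend only on the masks and holders, and hence are public.

\subsubsection{Step 1. Send each segment to its middle indices.}

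List the marked entries $A_{ij}$ of row $i$ by increasing $j$, and cut the list
into consecutive \emph{segments} of $s$ entries, the last possibly shorter. Do
the same with the marked entries $B_{jk}$ of each column $k$. Since $d\le s^2$,
every such list has at most $s$ segments. Number them in order, and let
$a(i,j)\in[s]$ and $b(j,k)\in[s]$ be the numbers of the segments containing
$A_{ij}$ and $B_{jk}$.

For $j\in[n]$, let the \emph{bundle} $D_j$ be the union of all segments that
contain an entry from column $j$ of $A$ or from row $j$ of $B$.

\begin{lemma}\label{lem:bundles}
Each bundle has at most $L$ entries, and in $O(L)$ rounds every machine $j$ can
learn $D_j$.
\end{lemma}
\begin{proof}
Column $j$ of $A$ and row $j$ of $B$ together have at most $2d$ marked entries,
so $|D_j|\le 2ds=L$. An entry lies in at most $s$ bundles, one for each middle
index occurring in its segment. Let its holder send it directly to those
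machines. Each machine sends $O(d)\cdot s=O(L)$ messages and receives at most
$L$, so Lemma~\ref{lem:routing} applies.
\end{proof}

\subsubsection{Step 2. Split each output into partial sums.}

\begin{lemma}\label{lem:split}
For each $(i,k)\in Q$, the entry $X_{ik}$ is a sum of fewer than $2s$ partial
sums. They can be assigned to distinct indices $j$ with
$\bar A_{ij}=\bar B_{jk}=1$, so that the one assigned to $j$ is computable from
$D_j$.
\end{lemma}
\begin{proof}
Only the indices $j$ with $\bar A_{ij}=\bar B_{jk}=1$ contribute to $X_{ik}$.
Group them by the pair $(a(i,j),b(j,k))$, as in Figure~\ref{fig:example}. As $j$
grows, neither coordinate decreases, so each changes at most $s-1$ times. Hence
there are at most $2s-1$ nonempty groups $P$, and
\[
  X_{ik}=\sum_{P}\ \sum_{j\in P}A_{ij}B_{jk},
\]
where an empty sum is zero. Assign the inner sum for $P$ to $m=\min P$. Each of
its factors lies in the segment of $A_{im}$ or in the segment of $B_{mk}$, and
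$D_m$ contains both segments.
\end{proof}

\begin{figure}[ht]
  \centering
  \small
  \begin{tabular}{@{}l*{12}{c}@{}}
    \toprule
    $j$         & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11 & 12\\
    \midrule
    $a(i,j)$    & 1 & 1 &   & 1 & 2 &   & 2 & 2 & 3 &    & 3  & 3\\
    $b(j,k)$    &   & 1 &   & 1 & 1 & 2 & 2 & 2 &   & 3  & 3  & 3\\
    \midrule
    assigned to &   & 2 &   & 2 & 5 &   & 7 & 7 &   &    & 11 & 11\\
    \bottomrule
  \end{tabular}
  \caption{One output $X_{ik}$ with $d=9$ and $s=3$. Blanks in the two middle
  rows are unmarked entries. The groups are $\{2,4\}$, $\{5\}$, $\{7,8\}$, and
  $\{11,12\}$.}
  \label{fig:example}
\end{figure}

Let $t_j$ count the partial sums assigned to $j$, over all of $Q$. Index $j$ gets
at most one for each pair $(i,k)$ with $\bar A_{ij}=\bar B_{jk}=1$, and none for
other pairs. Therefore
\begin{equation}\label{eq:load}
  t_j\le d^2
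  \qquad\text{and}\qquad
  \sum_{j}t_j\le 2s\,|Q|\le nL.
\end{equation}

\subsubsection{Step 3. Share the work and deliver.}

\begin{lemma}\label{lem:deliver}
Once every machine $j$ knows $D_j$, all partial sums can be delivered to the
holders of their outputs in $O(L)$ rounds.
\end{lemma}
\begin{proof}
Give machine $j$ a line of $h_j=\lfloor t_j/L\rfloor$ \emph{helpers}. By
\eqref{eq:load} we have $h_j\le d$ and $\sum_j h_j\le n$. So we can take the
lines to be disjoint: machines $1,\dots,h_1$ form the first line, the next $h_2$
machines form the second, and so on.

Every machine $j$ with $h_j>0$ sends $D_j$ to its first helper, if that is a
different machine. The first helpers are distinct, so this takes $L$ rounds. The
bundles are then pipelined along the lines: helper $p$ passes the $r$th entry to
helper $p+1$ in round $r+p-1$. The lines are disjoint, so after $L+d$ rounds
every helper of $j$ knows $D_j$.

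Each helper of $j$ now computes $L$ of the $t_j$ partial sums, and $j$ itself
computes the remaining $t_j-h_jL<L$. A machine helps at most once, so it has
fewer than $2L$ partial sums to send. A holder has $O(d)$ outputs, so it has
$O(d)\cdot 2s=O(L)$ partial sums to receive. Lemma~\ref{lem:routing} delivers
them in $O(L)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:bundles} and then Lemma~\ref{lem:deliver}, which takes
$O(L)=O(d^{3/2})$ rounds in total. By Lemma~\ref{lem:split}, each holder obtains
its outputs by adding up the partial sums it has received.
\end{proof}

\section*{AI Methodology}
The algorithm, the proof, and this text were produced by an AI model (Claude,
by Anthropic). The proof has not been checked in a proof assistant.

\end{document}
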